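# Ranking Close Neighbors from Asymmetrically Quantized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

In similarity search with quantized random projections, the query is often encoded differently from the database. Li and Li (2019) analyzed the resulting cosine estimators and proved that their expectations increase with the true similarity. In this paper, we ask how many projections are needed before the estimates themselves rank close neighbors correctly. We answer this for every fixed pair of symmetric increasing quantizers, with $n$ items and neighbors at a small distance $\varepsilon$.

With a full-precision query and at least three database levels, the simple estimator needs $\Theta(\varepsilon^{-3}\log n)$ projections. Normalization improves this order exactly when a multiple of the quantizer satisfies two of the Lloyd-Max identities, and the order is then $\varepsilon^{-1}\log n+\varepsilon^{-3/2}\sqrt{\log n}$. Quantizing the query, even to one bit, gives the optimal order $\varepsilon^{-1}\log n$, provided the two quantizers share a threshold. If they share none, every estimator needs $e^{\Omega(1/\varepsilon^2)}$ projections. We also find the exact leading constants of the mis-ordering exponents for full-precision queries and for the best possible comparison rule.

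## 1 Introduction

Random projection [9] is a standard way to compress high-dimensional data while preserving similarities. Quantizing the projected values saves further storage. The best known scheme keeps only their signs [3]. Multi-bit schemes with the same quantizer on both sides have been studied in [7, 12, 13], among others.

Li and Li [14] studied the asymmetric case, in the following two scenarios.

- **Scenario 1: full-precision queries.** The database is quantized and the projected query is kept intact, since quantizing it would discard information.
- **Scenario 2: two different quantizers.** Both sides are quantized, for example by devices with different bit budgets.

They derived biases and variances, related the variances to the probability of mis-ordering two items, and proved that the expected estimate is monotone in the similarity. In particular, a copy of the query has the highest score on average. We ask **how many projections it takes for a copy, or a close neighbor, to actually outscore items at distance $\varepsilon$**. This is the relevant question in near-duplicate detection and in dense databases.

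The similarity gap is then of order $\varepsilon^2$, so the usual additive error bound $\sqrt{(\log n)/k}$ shows that $k=O(\varepsilon^{-4}\log n)$ projections suffice in Scenario 1. With signs on both sides, the collision probability in [3] gives $O(\varepsilon^{-1}\log n)$. The closest earlier comparison is by Li [11], who found that the simple sign-versus-full estimator has a much larger variance than the sign-sign estimator at high similarity. Recent papers [18, 19] control ranking errors through score margins and quantization errors. To our knowledge, the dependence on $\varepsilon$ has not been determined for asymmetric multi-bit schemes. Table 1 gives the answer.

Table 1: Order of the number of projections needed for approximate near neighbor search at distance $\varepsilon$ (Theorem 5). Lloyd-Max quantizers are "balanced" (Definition 2).

| Query | Database quantizer | Estimator | Projections |
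|---|---|---|---|
| full precision | at least 3 levels | simple | $\varepsilon^{-3}\log n$ |
| full precision | not balanced | normalized | $\varepsilon^{-3}\log n$ |
| full precision | balanced, at least 3 levels | normalized | $\varepsilon^{-1}\log n+\varepsilon^{-3/2}\sqrt{\log n}$ |
| full precision | 1 bit | either | $\varepsilon^{-1}\log n$ |
| quantized | shares a threshold with the query's | either | $\varepsilon^{-1}\log n$ |
| quantized | shares no threshold | either | $e^{\Theta(1/\varepsilon^2)}$ for fixed $n$ |

**Our contributions.**

- In Section 3, we find the exact leading term of the mis-ordering exponent in Scenario 1, and characterize the quantizers for which normalization changes its order.
- In Section 4, we do the same for the best comparison rule. Only thresholds common to both quantizers contribute to the leading term.
- In Section 5, we prove the upper and lower bounds in Table 1. They show that discarding all but the signs of the query can save a factor of order $\varepsilon^{-2}$ in projections.

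## 2 Preliminaries

**Random projections.** All data vectors have unit norm, in any dimension. A matrix with i.i.d. standard Gaussian entries maps the query $v$ to $\boldsymbol y\in\mathbb R^k$ and an item $u$ to $\boldsymbol x\in\mathbb R^k$. If $\|u-v\|=r$, the pairs $(x_i,y_i)$ are i.i.d. standard bivariate normal with correlation $\rho=1-r^2/2$. We write $(x,y)$ for one such pair, and $\phi,\Phi$ for the standard normal density and distribution function.

**Quantizers.** A quantizer $Q$ is a nonconstant, nondecreasing step function with a finite set $T_Q$ of jump points (thresholds), and is odd away from these points. Its cells are the open intervals on which it is constant. For $t\in T_Q$ put
$$\Delta_t=Q(t+)-Q(t-),\qquad m_t=\tfrac12\big(Q(t+)+Q(t-)\big),\qquad \xi=\mathbb E[yQ(y)]>0 .$$
The Lloyd-Max (LM) quantizer [15] minimizes $\mathbb E(y-Q(y))^2$ for a given number of levels. It satisfies $m_t=t$ and $\mathbb E Q(y)^2=\xi$.

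The database uses $Q$. The query uses a map $P$, which is the identity in Scenario 1 and a quantizer in Scenario 2. Both are fixed, and the constants $c,C>0$ may depend on them.

**Estimators.** The simple and normalized estimators of [14] are
$$\hat\rho(u)=\frac1k\langle P(\boldsymbol y),Q(\boldsymbol x)\rangle,\qquad 
\hat\rho_{\rm n}(u)=\frac{\langle P(\boldsymbol y),Q(\boldsymbol x)\rangle}{\|P(\boldsymbol y)\|\,\|Q(\boldsymbol x)\|},\tag{1}$$
with $0/0=0$. Their debiased versions are constant multiples and give the same rankings. We set $\lambda=0$ for the simple estimator and $\lambda=\mathbb E[P(y)Q(y)]/\mathbb EQ(y)^2$ for the normalized one.

**Definition 1.** *The mis-ordering probability $P_{\mathcal M}$ is the probability that an item at distance $\varepsilon$ from the query outranks a copy of the query, with ties broken by a fair coin.*

**Threshold crossings.** Let $\sigma_t=1\{x>t\}-1\{y>t\}$, with value $\sigma_{t,i}$ in coordinate $i$. For an item $u$ define
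$$A=\langle P(\boldsymbol y),Q(\boldsymbol x)-Q(\boldsymbol y)\rangle=\sum_{i,t}\Delta_tP(y_i)\sigma_{t,i},\qquad
B=\frac{\|Q(\boldsymbol x)\|^2-\|Q(\boldsymbol y)\|^2}{2}=\sum_{i,t}\Delta_tm_t\sigma_{t,i},$$
where $t$ ranges over $T_Q$. Let items $u,u'$ have codes $\boldsymbol q,\boldsymbol q'$. When the norms in (1) are nonzero, rearranging shows that $u$ scores at least as high as $u'$ if and only if
$$A(u)-A(u')\ \ge\ \hat\lambda\,\big(B(u)-B(u')\big),\qquad 
\hat\lambda=\begin{cases}0&\text{(simple)},\\[2pt] \dfrac{2\langle P(\boldsymbol y),\boldsymbol q'\rangle}{\|\boldsymbol q'\|(\|\boldsymbol q\|+\|\boldsymbol q'\|)}&\text{(normalized)}.\end{cases}\tag{2}$$
Equality corresponds to a tie. A copy of the query has $A=B=0$. In Scenario 1, the identity $(y-t)\sigma_t=-|y-t||\sigma_t|$ gives
$$A=W-F,\qquad W=\sum_{i,t}\Delta_t\,t\,\sigma_{t,i},\qquad F=\sum_{i,t}\Delta_t|y_i-t||\sigma_{t,i}|\ge0.\tag{3}$$

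## 3 Scenario 1: Full-precision Queries

By (2) and (3), an item scores at least as high as the copy exactly when $W-\hat\lambda B\ge F$. The term $F$ is the signal and has mean $k\xi\varepsilon^2/2$. The left side is noise from the roughly $k\varepsilon$ coordinates that cross a threshold. Its size is governed by
$$S_\lambda=\sqrt{2/\pi}\,\sum_{t\in T_Q}\Delta_t^2\,(t-\lambda m_t)^2\,\phi(t).$$

With one bit we have $W=B=0$, so the only errors are ties. For both estimators,
$$P_{\mathcal M}=\tfrac12\Big(1-\tfrac2\pi\arcsin\tfrac\varepsilon2\Big)^k=\tfrac12e^{-(1+o(1))k\varepsilon/\pi}.\tag{4}$$
With at least three levels we have $S_0>0$, and the behavior changes.

**Theorem 1.** *For either estimator, suppose $S_\lambda>0$. As $\varepsilon\to0$ and $k\varepsilon^3\to\infty$,*
$$-\log P_{\mathcal M}\sim\frac{\xi^2}{8S_\lambda}\,k\varepsilon^3 .$$

**Remark.** *A quadratic signal against noise of linear variance is also the mechanism behind cube root asymptotics [10].*

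**Normalized estimator.** Normalization can cancel the leading noise.

**Definition 2.** *A quantizer is balanced if $t=\lambda m_t$ for all $t\in T_Q$, where $\lambda=\xi/\mathbb EQ(y)^2$. Equivalently, a positive multiple of $Q$ satisfies the two LM identities $m_t=t$ and $\mathbb EQ(y)^2=\mathbb E[yQ(y)]$.*

For the normalized estimator, $S_\lambda=0$ exactly when $Q$ is balanced. The cancellation is incomplete because $\hat\lambda$ is random.

**Theorem 2.** *Let $Q$ be balanced with at least three levels, scaled so that $\lambda=1$. Put $\tau^2=\mathbb E[Q(y)^2(y-Q(y))^2]$. For the normalized estimator, as $\varepsilon\to0$ and $k\varepsilon^{3/2}\to\infty$,*
$$-\log P_{\mathcal M}\sim\frac{\xi^2}{2\tau\sqrt{S_0}}\,k\varepsilon^{3/2}.$$

**Ratio estimator.** EDEN [17] and RaBitQ [6] store one extra real number per item and use $\langle\boldsymbol y,Q(\boldsymbol x)\rangle/\langle\boldsymbol x,Q(\boldsymbol x)\rangle$ after a random rotation; see also [1]. Under Gaussian projections this estimator has a further exponent.

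**Theorem 3.** *For the ratio estimator and any quantizer, as $\varepsilon\to0$ and $k\varepsilon^2\to\infty$,*
$$-\log P_{\mathcal M}\sim\frac{\xi^2}{8\,\mathbb EQ(y)^2}\,k\varepsilon^2 .$$

### 3.1 Comparison with the variance criterion

In [14], the debiased variance of the normalized LM estimator is seen to decrease with the number of bits, which suggests that the ranking improves. For very close neighbors the opposite holds. By (4) and Theorems 1 and 2, one bit has a larger exponent than any fixed $b\ge2$ bits once $\varepsilon$ is small, under both estimators in (1). This does not contradict Theorem 3 of [14], which also has a hypothesis on the correlation between the two scores. For close items, that correlation decides the outcome.

## 4 Scenario 2: Two Different Quantizers

We now allow arbitrary decoding. A *rule* sees $P(\boldsymbol y)$ and, in random order, the codes of a copy of the query and of an item at distance $\varepsilon$. It must name the copy. Let $P^*_{\mathcal M}$ be the smallest error probability of any rule, so that $P_{\mathcal M}\ge P^*_{\mathcal M}$ for both estimators in (1).

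A coordinate is a *conflict* if the $P$-cell of $y_i$ and the $Q$-cell of $x_i$ are disjoint. To include Scenario 1, we give the identity map singleton cells and set $T_P=\mathbb R$. Let
$$q_-=\Pr(\text{conflict}),\qquad q_+=\Pr\big(P(x)\ne P(y),\ Q(x)\ne Q(y)\big).$$

**Theorem 4.** *For all $k$ and $0<\varepsilon<2$,*
$$\tfrac12(1-q_+)^k\le P^*_{\mathcal M}\le\tfrac12(1-q_-)^k.\tag{5}$$
*The rule that picks the item with fewer conflicts attains the upper bound. Moreover, as $\varepsilon\to0$, uniformly in $k$:*

*(i) If $T_P\cap T_Q\neq\emptyset$, then*
$$-\log(2P^*_{\mathcal M})\sim k\varepsilon\sqrt{2/\pi}\sum_{t\in T_P\cap T_Q}\phi(t).$$
*If in addition $P$ is a quantizer, both estimators in (1) satisfy $P_{\mathcal M}\le10e^{-ck\varepsilon}$.*

*(ii) If $T_P\cap T_Q=\emptyset$ and $g$ is the distance between the two sets, then*
$$-\log(2P^*_{\mathcal M})=k\exp\Big(-\frac{g^2+o(1)}{2\varepsilon^2}\Big).$$
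*For all $k$ and $\varepsilon$, we also have $P^*_{\mathcal M}\ge\frac12\big(1-ke^{-g^2/(2\varepsilon^2)}\big)$.*

**Remark.** *Quantizers with $2^b$ levels always share the threshold $0$. If they share no other, their leading exponent is $k\varepsilon/\pi$, the same as for signs alone. Only the common coarsening of the two partitions contributes, in the spirit of [5].*

**Remark.** *In Scenario 1 we have $q_-=q_+$, so (5) is an equality. For an LM quantizer, the asymmetric distance $\|\boldsymbol y-Q(\boldsymbol x)\|$ of [8] attains it, because $Q(\boldsymbol y)$ is the code nearest to $\boldsymbol y$. Thus the losses in Theorems 1 and 2 are due to the estimators, whereas the loss in Theorem 4(ii) is unavoidable.*

## 5 Number of Projections for Near Neighbor Search

We now treat a whole database, which need not contain a copy of the query. Fix an approximation factor $\gamma>1$, on which constants may also depend. Throughout this section $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, for suitable constants $\varepsilon_0,n_0$.

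**Definition 3.** *An instance consists of a query $v$ and $n$ items, one of which is within distance $\varepsilon/\gamma$ of $v$. An estimator succeeds if every top-scoring item is at distance less than $\varepsilon$ from $v$.*

Our lower bounds use the *star instance*. Its items are $v$ and $u_j=\rho v+\sqrt{1-\rho^2}\,e_j$ for $1\le j<n$, where $\rho=1-\varepsilon^2/2$ and $v,e_1,\dots,e_{n-1}$ are orthonormal. It produces two kinds of failure.

**Lemma 1.** *(Ties) There is $c_1>0$ such that, if $k\le c_1\varepsilon^{-1}\log n$, then with probability at least $0.9$ some $u_j$ has the same code as $v$.*

**Lemma 2.** *(Threshold noise) In Scenario 1, let $Q$ have at least three levels and let $k>c_1\varepsilon^{-1}\log n$. With probability at least $0.9$, some $u_j$ strictly outscores $v$, provided either $S_\lambda>0$ and $k\le c\,\varepsilon^{-3}\log n$, or $S_\lambda=0$ and $k\le c\,\varepsilon^{-3/2}\sqrt{\log n}$.*

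**Theorem 5.** *(Search) For either estimator in (1), define $K$ as follows.*

*(a) In Scenario 1 with $S_\lambda>0$, let $K=\varepsilon^{-3}\log n$.*

*(b) In Scenario 1 with $S_\lambda=0$ and at least three levels, let $K=\varepsilon^{-1}\log n+\varepsilon^{-3/2}\sqrt{\log n}$.*

*(c) In Scenario 1 with one bit, or in Scenario 2 with a common threshold, let $K=\varepsilon^{-1}\log n$.*

*If $k\ge CK$, the estimator succeeds with probability at least $0.9$ on every instance. If $k\le cK$, it fails with probability at least $0.9$ on the star instance.*

*(d) In Scenario 2 with no common threshold, $k\ge e^{C/\varepsilon^2}\log n$ suffices. If $k\le0.1\,e^{g^2/(2\varepsilon^2)}$, the estimator fails with probability at least $0.45$ on the star instance.*

*Proof.* Equal codes receive equal scores, so Lemma 1 gives failure whenever $k\le c_1\varepsilon^{-1}\log n$. This proves the lower bound in (c), and Lemma 2 covers the remaining range in (a) and (b). In (d), the failure probability is at least $P^*_{\mathcal M}$, which is at least $0.45$ by Theorem 4(ii). The upper bounds are proved in Section C.3. $\square$

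**Remark.** *Lemma 1 applies to every score computed from the query and the item's code, so the order in (c) is optimal. For a database quantizer with $2^b\ge4$ levels, replacing the query by its signs moves the simple estimator from case (a) to case (c).*

## 6 Numerical Illustration: Lloyd-Max Quantizers

We evaluate the constants from the tables in [15]. These are evaluations of our formulas, not experiments.

Table 2: Leading term of $-k^{-1}\log P_{\mathcal M}$ with a full-precision query.

| 2-bit simple | 2-bit ratio | 2-bit normalized | 2-bit best rule | 1-bit simple or normalized |
|---|---|---|---|---|
| $0.23\,\varepsilon^3$ | $0.11\,\varepsilon^2$ | $1.49\,\varepsilon^{3/2}$ | $0.71\,\varepsilon$ | $0.32\,\varepsilon$ |

- At $\varepsilon=0.1$, the leading term for the 2-bit simple estimator is about 140 times smaller than for one bit. The normalized term falls below the one-bit term only when $\varepsilon<0.05$.
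- LM quantizers with different numbers of bits $b\le4$ share only the threshold $0$. For a database with $b=2,3,4$, quantizing the query with the same quantizer makes the optimal leading exponent $2.2$, $4.4$ and $8.4$ times larger than with any other of these, even a finer one. This limit requires $\varepsilon$ to be below the gaps between thresholds, which can be as small as $0.02$.
- For a three-level LM database and a one-bit query, $g=0.612$. At $\varepsilon=0.1$, every rule errs with probability above $0.46$ even with $10^7$ projections. With one bit on both sides, $200$ projections bring the error below $10^{-3}$.

## 7 Conclusion

In this paper, we determined how many asymmetrically quantized projections are needed to rank close neighbors. The answer is set by what happens at the thresholds, which the variance of a single estimate does not reveal. For near-duplicate search, the results favor Euclidean scoring or query quantization in Scenario 1, and nested thresholds in Scenario 2. Our quantizers are scalar and stay fixed as $\varepsilon\to0$. Bounds uniform in the number of bits, and analogues for vector quantizers, remain open.

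## References

[1] H. Ann, J. Lee, and M. Oh. Block-sphere vector quantization. arXiv:2605.19972, 2026.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[4] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

[5] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 1973.

[6] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. In *SIGMOD*, 2024.

[7] L. Jacques. A quantized Johnson-Lindenstrauss lemma: The finding of Buffon's needle. *IEEE Transactions on Information Theory*, 2015.

[8] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

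[9] W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[10] J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.

[11] P. Li. Sign-full random projections. In *AAAI*, 2019.

[12] P. Li, M. Mitzenmacher, and A. Shrivastava. Coding for random projections. In *ICML*, 2014.

[13] P. Li and M. Slawski. Simple strategies for recovering inner products from coarsely quantized random projections. In *NIPS*, 2017.

[14] X. Li and P. Li. Random projections with asymmetric quantization. In *NeurIPS*, 2019.

[15] J. Max. Quantizing for minimum distortion. *IRE Transactions on Information Theory*, 1960.

[16] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

[17] S. Vargaftik et al. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. In *ICML*, 2022.

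[18] W. Xiao and X. Cao. When does low-bit quantization preserve the decisions of vector search? arXiv:2609.09854, 2026.

[19] L. Zhou, A. Zirilli, D. Solombrino, R. Dessì, and E. Rodolà. The undetected damage of quantization on retrieval and how to fix it. arXiv:2609.24322, 2026.

# Supplemental Materials

## A Proofs of Section 3: Scenario 1

We begin with three lemmas, of which the first two are also used in Scenario 2. For an item at distance $r$, let $\delta=x-y$ and $h=(x+y)/2$. These are independent centered normals with variances $r^2$ and $1-r^2/4$. Almost surely, $\sigma_t\neq0$ if and only if $|h-t|<|\delta|/2$. Also $\mathbb E\sigma_t=0$.

**Lemma A1.** *For $0<r\le2$, integers $p\ge0$ and reals $t\ne t'$,*
$$\mathbb E\big[|\delta|^p|\sigma_t|\big]\le2^pp!\,r^{p+1},\qquad \Pr(\sigma_t\sigma_{t'}\ne0)\le e^{-(t-t')^2/(2r^2)}.$$
*As $r\to0$, $\Pr(\sigma_t\ne0)\sim r\sqrt{2/\pi}\,\phi(t)$.*

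*Proof.* For $r\le1$ the density of $h$ is at most $1$, so the expectation is at most $\mathbb E|\delta|^{p+1}\le(p+1)!\,r^{p+1}$. For $r\ge1$ it is at most $\mathbb E|\delta|^p\le p!\,r^{p+1}$. Crossing both $t$ and $t'$ requires $|\delta|\ge|t-t'|$, which gives the second bound. The last claim follows by conditioning on $\delta/r$ and using dominated convergence, since $\mathbb E|\delta|=r\sqrt{2/\pi}$. $\square$

Define $G(r)=\mathbb E[P(y)(Q(y)-Q(x))]$, so that $\mathbb EA=-kG(r)$ and $\mathbb EB=0$. In Scenario 1, $\mathbb E[y\mid x]=\rho x$ gives $G(r)=\xi r^2/2$, and $\mathbb EW=0$ gives $\mathbb EF=kG(r)$.

**Lemma A2.** *We have $|G(r)|\le Cr$. For any item at distance $r$ and any $L>0$, with probability at least $1-10e^{-L}$,*
$$|B|+|A+kG(r)|\le C(\sqrt{krL}+L),\tag{6}$$
$$|F-kG(r)|\le Cr(\sqrt{krL}+L)\quad\text{(in Scenario 1)},\tag{7}$$
$$\big|\langle P(\boldsymbol y),Q(\boldsymbol y)\rangle-k\mathbb E[P(y)Q(y)]\big|+\big|\|Q(\boldsymbol y)\|^2-k\mathbb EQ(y)^2\big|\le C(\sqrt{kL}+L).\tag{8}$$

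*Proof.* We use Bernstein's inequality [2, Theorem 2.10]. If i.i.d. variables satisfy $\mathbb E|X|^p\le p!\,\nu\beta^{p-2}$ for all $p\ge2$, then a sum of $k$ of them is within $C(\sqrt{k\nu L}+\beta L)$ of its mean with probability at least $1-2e^{-L}$.

When $\sigma_t\neq0$ we have $|y-t|\le|\delta|$. Hence the summands of $A$ and $B$ are bounded by $C(1+|\delta|)\sum_t|\sigma_t|$, and those of $F$ by $C|\delta|\sum_t|\sigma_t|$. Lemma A1 gives $|G(r)|\le Cr$. It also gives $(\nu,\beta)=(Cr,C)$ for $A$ and $B$, and $(\nu,\beta)=(Cr^3,Cr)$ for $F$. In (8) we take $(\nu,\beta)=(C,C)$. $\square$

**Lemma A3.** *Consider a sequence along which $\varepsilon\to0$, $N\to\infty$ and $N/(k\varepsilon)\to0$. Let $Z_1,\dots,Z_k$ be i.i.d. centered vectors of fixed dimension whose covariance tends to a positive definite $\Sigma$. Assume $\mathbb E\|Z_1\|^p\le C^pp!\,\varepsilon^{1-p/2}$ for $p\ge3$. Then $Y=(kN)^{-1/2}\sum_iZ_i$ satisfies the large deviation principle with speed $N$ and rate $\frac12z^{\rm T}\Sigma^{-1}z$.*

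*Proof.* For fixed $\theta$, expanding the exponential gives
$$\frac1N\log\mathbb Ee^{N\langle\theta,Y\rangle}=\frac kN\log\mathbb Ee^{\sqrt{N/k}\,\langle\theta,Z_1\rangle}\longrightarrow\tfrac12\theta^{\rm T}\Sigma\theta,$$
because the terms of order $p\ge3$ contribute at most $\sum_{p\ge3}(C\|\theta\|)^p(N/(k\varepsilon))^{p/2-1}\to0$. By the Gärtner-Ellis theorem [4, Theorem 2.3.6], a finite and differentiable limit yields the large deviation principle with its convex conjugate as rate. $\square$

Finally, in Scenario 1, let $\lambda_y=\langle\boldsymbol y,Q(\boldsymbol y)\rangle/\|Q(\boldsymbol y)\|^2$ for the normalized estimator and $\lambda_y=0$ for the simple one. When $u'$ in (2) is a copy of the query,
$$|\hat\lambda-\lambda_y|=\lambda_y\frac{\big|\|\boldsymbol q\|^2-\|\boldsymbol q'\|^2\big|}{(\|\boldsymbol q\|+\|\boldsymbol q'\|)^2}\le\frac{2\lambda_y|B|}{\|Q(\boldsymbol y)\|^2}.\tag{9}$$

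### A.1 Proof of Theorem 1

Let $N=k\varepsilon^3$ and apply Lemma A2 with $L=k\varepsilon^{5/2}$. Since $L/N\to\infty$, the exceptional event is negligible at speed $N$. Outside it the norms in (1) are nonzero, and (6)–(9) give
$$|B|\le Ck\varepsilon^{7/4},\qquad|\hat\lambda-\lambda|\le C\varepsilon^{5/4},\qquad F=k\varepsilon^2(\xi/2+o(1)).$$
So the comparison $W-\hat\lambda B\ge F$ reads $Y\ge\xi/2+o(1)$, where $Y=(W-\lambda B)/(k\varepsilon^2)$ and the $o(1)$ term is bounded deterministically.

Take $Z_i=\varepsilon^{-1/2}\sum_t\Delta_t(t-\lambda m_t)\sigma_{t,i}$, so that $Y=(kN)^{-1/2}\sum_iZ_i$. By Lemma A1, the variance of $Z_i$ tends to $S_\lambda$ and the moment condition of Lemma A3 holds. Apply the large deviation upper bound to $[\xi/2-\eta,\infty)$ and the lower bound to $(\xi/2+\eta,\infty)$. Letting $\eta\to0$ gives $-N^{-1}\log P_{\mathcal M}\to\xi^2/(8S_\lambda)$. $\square$

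### A.2 Proof of Theorem 2

Here $W=B$ and $\mathbb EQ(y)^2=\xi$, so the comparison is $(1-\hat\lambda)B\ge F$. Let $U=\sum_iQ(y_i)(y_i-Q(y_i))$. Its summands are centered with variance $\tau^2>0$, and $\lambda_y=1+U/\|Q(\boldsymbol y)\|^2$.

Let $N=k\varepsilon^{3/2}$ and apply Lemma A2 with $L=k\varepsilon^{5/4}$, so that again $L/N\to\infty$. Outside the exceptional event,
$$|B|\le Ck\varepsilon^{9/8},\quad|U|\le Ck\varepsilon^{5/8},\quad\|Q(\boldsymbol y)\|^2=k\xi\big(1+O(\varepsilon^{5/8})\big),\quad F=k\varepsilon^2(\xi/2+o(1)).$$
By (9), $\hat\lambda-1=U/(k\xi)+O(\varepsilon^{9/8})$. Hence $(1-\hat\lambda)B=-UB/(k\xi)+O(k\varepsilon^{9/4})$, and the comparison reads
$$-Y_1Y_2\ge\xi^2/2+o(1),\qquad Y_1=\frac{U}{k\varepsilon^{3/4}},\quad Y_2=\frac{B}{k\varepsilon^{5/4}}.$$

Apply Lemma A3 to
$$Z_i=\Big(Q(y_i)(y_i-Q(y_i)),\ \ \varepsilon^{-1/2}\sum_t\Delta_t\,t\,\sigma_{t,i}\Big).$$
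The moment condition follows from Lemma A1 and Gaussian tails. The covariance between the two entries is at most $C\varepsilon^{-1/2}\sum_t\mathbb E[(1+|\delta|)|\sigma_t|]=O(\varepsilon^{1/2})$ in absolute value, so $\Sigma=\operatorname{diag}(\tau^2,S_0)$. For $a>0$, the AM-GM inequality gives
$$\inf_{-z_1z_2\ge a}\Big(\frac{z_1^2}{2\tau^2}+\frac{z_2^2}{2S_0}\Big)=\frac{a}{\tau\sqrt{S_0}},$$
and the infimum over $-z_1z_2>a$ is the same. Letting $a\to\xi^2/2$ from both sides completes the proof. $\square$

### A.3 Proof of Theorem 3

When the codes are nonzero, the copy scores exactly $1$, and the item outscores it if and only if $\langle\boldsymbol y-\boldsymbol x,Q(\boldsymbol x)\rangle>0$. Write $\boldsymbol y=\rho\boldsymbol x+\sqrt{1-\rho^2}\,\boldsymbol z$, with $\boldsymbol z$ standard normal and independent of $\boldsymbol x$. Given $\boldsymbol x$, the last inequality has probability
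$$\Phi\Big(-\frac{1-\rho}{\sqrt{1-\rho^2}}\cdot\frac{\langle\boldsymbol x,Q(\boldsymbol x)\rangle}{\|Q(\boldsymbol x)\|}\Big).$$
Apply (8) to both $\boldsymbol x$ and $\boldsymbol y$ with $L=k\varepsilon$. The exceptional event is negligible at speed $k\varepsilon^2$. Outside it the codes are nonzero, and the argument of $\Phi$ is $-(1+o(1))\frac\varepsilon2\,\xi\sqrt{k/\mathbb EQ(y)^2}$. The result follows from $-\log\Phi(-a)\sim a^2/2$ as $a\to\infty$. $\square$

## B Proofs of Section 4: Scenario 2

Let $P$ be a quantizer with jumps $\Delta'_s$. Plackett's identity [16] states that $\partial_\rho\Pr(y>s,x>t)$ equals the joint density at $(s,t)$. Therefore, for $0<r<2$,
$$G'(r)=\sum_{s\in T_P}\sum_{t\in T_Q}\frac{\Delta'_s\Delta_t}{2\pi\sqrt{1-r^2/4}}\exp\Big(-\frac{(s-t)^2}{2r^2}-\frac{(s+t)^2}{8-2r^2}\Big).\tag{10}$$
In particular $G$ is increasing. If there is a common threshold, then $G'\ge c$ on $(0,1]$.

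### B.1 Proof of Theorem 4

**Lower bound in (5).** Let $E$ be the event that no coordinate has both $P(x_i)\ne P(y_i)$ and $Q(x_i)\ne Q(y_i)$. Then $\Pr(E)=(1-q_+)^k$.

Consider the map that swaps $x_i$ and $y_i$ in exactly those coordinates where $Q(x_i)\ne Q(y_i)$. This condition and the joint density are both symmetric in $(x_i,y_i)$, so the map preserves the measure. It also preserves $E$ and exchanges $Q(\boldsymbol x)$ with $Q(\boldsymbol y)$. On $E$ it fixes $P(\boldsymbol y)$, since $P(x_i)=P(y_i)$ in every swapped coordinate.

Given $E$, the triples $(P(\boldsymbol y),Q(\boldsymbol y),Q(\boldsymbol x))$ and $(P(\boldsymbol y),Q(\boldsymbol x),Q(\boldsymbol y))$ therefore have the same law. Every rule then errs with conditional probability $1/2$.

**Upper bound in (5).** The copy has no conflicts. The conflict rule can err only when the other item has none either, and it then errs with probability $1/2$.

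**Part (i).** Let $q$ be the probability that some common threshold is crossed. By Lemma A1,
$$q\sim\varepsilon\sqrt{2/\pi}\sum_{t\in T_P\cap T_Q}\phi(t).$$
Such a crossing creates a conflict, so $q_-\ge q$. In Scenario 1, $q_+=q$. In Scenario 2, if both codes change and no common threshold is crossed, then two distinct thresholds are crossed, so $q_+\le q+Ce^{-c/\varepsilon^2}$. Now (5) gives the asymptotic formula.

For the last claim, (10) gives $G(\varepsilon)\ge c\varepsilon$. Apply Lemma A2 with $L=\eta^2k\varepsilon$ for a small constant $\eta$. With probability at least $1-10e^{-L}$, the norms are nonzero, $|\hat\lambda|\le C$, and
$$A-\hat\lambda B\le-ck\varepsilon+C\eta k\varepsilon<0 .$$
By (2), the copy then wins.

**Part (ii).** If both codes change, then $|\delta|\ge g$. So $q_+\le e^{-g^2/(2\varepsilon^2)}$, and the explicit bound follows from $(1-q_+)^k\ge1-kq_+$.

By symmetry of the quantizers, there are $s\in T_P$ and $t\in T_Q$ with $t-s=g$. Fix $\eta>0$. If $\delta>g+2\eta$ and $|h-(s+t)/2|<\eta$, then $y<s<t<x$, which is a conflict. Hence $q_-\ge c_\eta\Phi(-(g+2\eta)/\varepsilon)$ for $\varepsilon\le1$. Since $\eta$ is arbitrary, (5) gives the asymptotic formula. $\square$

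## C Proofs of Section 5: Near Neighbor Search

In the star instance, the projections of $u_1,\dots,u_{n-1}$ are i.i.d. given $\boldsymbol y$. Each has coordinates
$$x_i=y_i+\varepsilon\big(z_i\sqrt{1-\varepsilon^2/4}-\varepsilon y_i/2\big),\qquad z_i\ \text{i.i.d. }N(0,1).\tag{11}$$

### C.1 Proof of Lemma 1

Let $p(y)=\Pr(Q(x)\ne Q(y)\mid y)$ and $R=\max_{t\in T_Q}|t|$. We first check that $p\le2/3$ for small $\varepsilon$. If $|y|>2R$, then $\rho y$ lies in the same unbounded cell as $y$, so $p(y)\le1/2$. If $|y|\le2R$, the cell of $y$ extends a fixed length on at least one side of $y$. By (11), $p(y)\le1/2+o(1)$ uniformly in such $y$.

It follows that $1-p\ge e^{-2p}$. By Lemma A1 and Markov's inequality, $\sum_ip(y_i)\le Ck\varepsilon$ with probability at least $0.95$. For such $\boldsymbol y$ and small $c_1$, each $u_j$ has the code of $v$ with conditional probability at least $e^{-2Ck\varepsilon}\ge n^{-1/2}$. The probability that none does is at most $e^{-(n-1)/\sqrt n}\le0.05$. $\square$

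### C.2 Proof of Lemma 2

We use a version of Kolmogorov's lower exponential bound.

**Lemma C1.** *Let $X$ be a sum of independent centered variables bounded by $\beta$ in absolute value, with $\operatorname{Var}X=V$. For $3\le s\le\sqrt V/(2\beta)$,*
$$\Pr(X\ge s\sqrt V/8)\ge\tfrac14e^{-4s^2}.$$

*Proof.* For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. Also $\log(1+w/3)\ge w/4$ for $0\le w\le1$. Hence
$$\theta^2V/4\le\log\mathbb Ee^{\theta X}\le\theta^2V\qquad(0\le\theta\le1/\beta).$$
Take $\theta=s/\sqrt V$. By the Paley-Zygmund inequality, $e^{\theta X}\ge\frac12\mathbb Ee^{\theta X}$ with probability at least $\frac14(\mathbb Ee^{\theta X})^2/\mathbb Ee^{2\theta X}\ge\frac14e^{-4s^2}$. On that event $\theta X\ge s^2/4-\log2\ge s^2/8$. $\square$

We now prove Lemma 2. Since $k\varepsilon>c_1\log n$, both $k$ and $k\varepsilon$ are large when $n_0$ is. Put $\omega=\max_t|t-\lambda_ym_t|$, which depends only on $\boldsymbol y$. For suitable constants, each of the following events has probability at least $0.99$.

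1. Inequality (8) holds with $L=7$. Then $\|Q(\boldsymbol y)\|^2\ge ck$ and $|\lambda_y-\lambda|\le Ck^{-1/2}$.
2. For all $j$, $|B(u_j)|\le Ck\varepsilon$ and $F(u_j)\le Ck\varepsilon^2$. This follows from (6), (7) and a union bound, with $L=2\log n\le Ck\varepsilon$.
3. For all $t$, $|\sum_i\mathbb E[\sigma_{t,i}\mid y_i]|\le C\sqrt{k\varepsilon}$. This is Chebyshev's inequality, since the terms are centered with variance at most $\varepsilon$.
4. For all $t$, at least $ck\varepsilon$ indices have $y_i\in(t-\varepsilon,t)$. This is Chebyshev's inequality for a binomial count.
5. We have $\omega\ge c$ if $S_\lambda>0$, and $\omega\ge ck^{-1/2}$ if $S_\lambda=0$. The first case follows from event 1. In the second, scale $Q$ so that $\lambda=1$. Then $\omega=|U|\max_t|t|/\|Q(\boldsymbol y)\|^2$ with $U$ as in Section A.2. We have $\|Q(\boldsymbol y)\|^2\le Ck$, and the central limit theorem applies to $U$.

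On events 1 and 2 all codes are nonzero, and (9) gives $|(\hat\lambda-\lambda_y)B(u_j)|\le Ck\varepsilon^2$. So $u_j$ strictly outscores $v$ whenever
$$Y_j:=W(u_j)-\lambda_yB(u_j)=\sum_i\sum_t\Delta_t(t-\lambda_ym_t)\sigma_{t,i}\ >\ C_1k\varepsilon^2,\tag{12}$$
for a suitable constant $C_1$.

Condition on any $\boldsymbol y$ satisfying events 1, 3, 4 and 5. The $Y_j$ are then i.i.d. Each is a sum of $k$ independent terms bounded by $C\omega$, and its mean is at least $-C\omega\sqrt{k\varepsilon}$.

To bound its variance, let $t$ attain the maximum in $\omega$ and take an index with $y_i\in(t-\varepsilon,t)$. By (11), no threshold is crossed if $z_i\in[-2,-1]$, and only $t$ is crossed if $z_i\in[2,3]$. That term therefore has variance at least $c\omega^2$, and event 4 gives $V\ge c\omega^2k\varepsilon$.

Since $k\varepsilon>c_1\log n$, Lemma C1 applies with $s=c_2\sqrt{\log n}$ for a small constant $c_2\le1/4$. Each $Y_j$ exceeds its mean by $c\,\omega\sqrt{k\varepsilon\log n}$ with probability at least $n^{-1/4}/4$. For large $n$, with conditional probability at least $0.99$,
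$$\max_jY_j\ge c'\omega\sqrt{k\varepsilon\log n}.$$
This implies (12) for some $j$ when $k<c\,\omega^2\varepsilon^{-3}\log n$. The two bounds on $\omega$ in event 5 give the two stated ranges of $k$. The total exceptional probability is at most $0.06$. $\square$

### C.3 Proof of the upper bounds in Theorem 5

Let $L=2\log n$. With probability at least $0.9$, the bounds (6) and (7) hold for all items, and (8) holds with $7$ in place of $L$. We work on this event.

Let $u_*$ be an item at distance $r_*\le\varepsilon/\gamma$, and let $u$ be any item at distance $r\ge\varepsilon$. By (2), it suffices to show that
$$D:=A(u)-A(u_*)-\hat\lambda\big(B(u)-B(u_*)\big)<0 .$$

Put $\eta=\sqrt{L/(kr)}$. In every case, the assumption on $k$ makes $\eta$ and $k^{-1/2}$ smaller than any prescribed constant. For both items, the right side of (6) is at most $Ckr\eta$, and that of (7) is at most $Ckr^2\eta$. In particular, $|B(u)|+|B(u_*)|\le Ckr\eta$ and $|A(u_*)|\le Ckr$.

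Recall that $\|Q(\boldsymbol x)\|^2=\|Q(\boldsymbol y)\|^2+2B$ and $\langle P(\boldsymbol y),Q(\boldsymbol x)\rangle=\langle P(\boldsymbol y),Q(\boldsymbol y)\rangle+A$. Together with (8), these show that all norms are nonzero and
$$|\hat\lambda-\lambda|\le C(k^{-1/2}+r).\tag{13}$$
Thus $\hat\lambda$ is bounded, and
$$D\le-k\big(G(r)-G(r_*)\big)+Ckr\eta.\tag{14}$$

**Case (a).** In Scenario 1, $G(r)-G(r_*)\ge\frac\xi2(1-\gamma^{-2})r^2$. By (14), $D<0$ once $\eta\le cr$. This holds when $k\ge C\varepsilon^{-3}L$.

**Case (b).** Here $W=\lambda B$, so $A-\lambda B=-F$. By (7) and (13),
$$D=F(u_*)-F(u)-(\hat\lambda-\lambda)\big(B(u)-B(u_*)\big)\le kr^2\Big(-c+C\eta+\frac{C\sqrt L}{kr^{3/2}}\Big).$$
This is negative when $k\ge C(\varepsilon^{-1}L+\varepsilon^{-3/2}\sqrt L)$.

**Case (c).** With one bit in Scenario 1, $W=B=0$, so $D=F(u_*)-F(u)\le kr^2(-c+C\eta)$. With a common threshold in Scenario 2, (10) gives $G(r)-G(r_*)\ge c(\min(r,1)-r_*)\ge c'r$, so $D\le kr(-c'+C\eta)$ by (14). Both bounds are negative when $k\ge C\varepsilon^{-1}L$.

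**Case (d).** By (10), $G(r)-G(r_*)\ge G(\varepsilon)-G(\varepsilon/\gamma)\ge e^{-C'/\varepsilon^2}$. Since $r\eta\le\sqrt{2L/k}$, (14) gives $D<0$ when $k\ge e^{C/\varepsilon^2}\log n$. $\square$
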